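# When Is Diversity Learned in Cooperative Task Allocation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A team reward can favor a division of labor that its learners never find. Amir, Bettini and Prorok showed that Schur curvature governs whether heterogeneous behavior is *rewarded*, and asked whether it also governs what learning converges to. We prove that it does when each of $N$ agents chooses one of $M$ tasks and the reward is strictly Schur-concave or strictly Schur-convex in the task loads. The agents run independent entropy-regularized natural policy gradient from a randomly perturbed start, with exact gradients and a small enough step size and entropy coefficient. With high probability they come within $\varepsilon$ of the **global** optimum and stay there, with no noise injected during training. The number of iterations is polynomial in $N$, $M$, $1/\varepsilon$, the inverse strictness margin, the number of distinct reward values, and the *logarithm* of the inverse perturbation size. We extend the Schur-concave case to fully observed finite-horizon allocation games whose transitions preserve Schur-concavity, with the number of distinct optimal action values in place of the number of reward values. The guarantee can fail if the curvature is not strict or if agents can split their effort.

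## 1 Introduction

Giving each agent its own parameters allows a team to specialize, but does not make it do so. Identical agents that start alike receive similar gradients, and nothing tells them who should take which role. So when diversity pays, will independent learners find it, and how long will they take?

Amir et al. (2026) studied when diversity pays in task allocation. They related the *heterogeneity gain*, the advantage of the best heterogeneous team over the best homogeneous one, to the Schur curvature of the reward. Their trained agents often attained the predicted gain, but their theorems concern only optimal allocations. They left open whether reward structure can be formally linked to the outcome of learning, and what role the transitions play. We establish the link for discrete efforts and strictly curved rewards, and identify a class of transitions under which it survives.

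**Theoretical Insights.** We analyze independent natural policy gradient (NPG) with an entropy bonus, unmodified and with exact gradients. If the reward is strictly Schur-concave in the loads, the agents spread evenly over the tasks. If it is strictly Schur-convex, they gather on one task. In both cases they reach the global optimum in time polynomial in the team size, the number of tasks, the inverse margin and the number of reward values (Theorem 3.1). The agents may start as copies of one policy, perturbed by an exponentially small amount. Theorem 3.2 gives a time-extended version.

**Symmetry Breaking.** The optimum is easy to describe, so the difficulty lies in the dynamics. Agents with equal parameters keep equal parameters forever, and the team may have to break such symmetries many times in succession. In general non-convex problems, a sequence of saddles can delay randomly initialized gradient descent exponentially (Du et al., 2017). We show that this does not happen here. The return is linear in each agent's own policy, so learning nearly preserves volume in parameter space, and one initial perturbation serves for all the saddles that follow (Theorem 4.3).

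### 1.1 Related Works

**Behavioral Diversity.** Emmons et al. (2022) proved that, in non-degenerate symmetric teams, a mixed symmetric local optimum can be improved by an asymmetric joint deviation. Forkel et al. (2025) proved that a large entropy bonus forces convergence to a symmetric policy. We treat small entropy bonuses and follow the dynamics to the global optimum.

**Learning in Cooperative Games.** Known polynomial rates for independent policy gradient in potential games give approximate Nash equilibria (Leonardos et al., 2022; Ding et al., 2022). Cen et al. (2022) prove such a rate for the algorithm studied here. This does not imply any specialization, since uniform play is already a Nash equilibrium of our one-shot games.

The closest result on equilibrium selection is due to Kleinberg et al. (2009). They used a zero-trace argument to show that multiplicative weights selects *weakly stable* equilibria, which are pure in almost all congestion games, and applied this to load balancing; see also Mehta et al. (2015). For noiseless dynamics these results are asymptotic. Without regularization, even reaching an approximate Nash equilibrium of a potential game can take exponential time (Anagnostides et al., 2026). Log-linear learning can find near-optimal equilibria, but relies on continual random revisions (Shah and Shin, 2010). To our knowledge, ours is the first polynomial-time guarantee of global optimality for noiseless independent policy gradient in a class of games where identical agents must break symmetry.

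**Techniques.** Random initialization avoids strict saddles asymptotically (Lee et al., 2016). Jin et al. (2017) obtain polynomial time with repeated perturbations, and we borrow their idea of bounding the volume of the set of stuck points. Volume preservation is classical for replicator dynamics (Hofbauer, 1996; Flokas et al., 2020). Our expansion lemma adapts the monotone quadratic forms of Wojtkowski (2001). Lemma 4.1 is in the spirit of Gotsman and Linial's (1994) bound on the low-degree weight of threshold functions.

## 2 Problem Setting

There are $N\ge2$ agents and $M\ge2$ tasks, and we write $d=NM$. Agent $i$ puts its whole effort into one task $x_i\in[M]$. The *load* $n_j(x)$ is the number of agents on task $j$. The team receives $R(x)=\Phi(n(x))\in[0,1]$, where $\Phi$ is symmetric.

**Homogeneous vs. Heterogeneous Teams.** Agent $i$ has logits $\theta_i\in\mathbb R^M$ and draws $x_i$ independently from $\pi_i=\mathrm{softmax}(\theta_i)$. Let $J(\pi)=\mathbb E_\pi R$ and $R_{\rm het}=\max_xR(x)$. The heterogeneity gain is $\Delta R=R_{\rm het}-R_{\rm hom}$, where $R_{\rm hom}$ is the best reward of a homogeneous team. Since we compare learners with $R_{\rm het}$, it does not matter whether homogeneous teams may randomize.

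**Learning Dynamics.** Let $Q_{ia}(\pi)=\mathbb E_\pi R(a,x_{-i})$. Independent NPG with step size $\eta$ and entropy coefficient $\tau$ is the simultaneous update

$$\theta^{t+1}=(1-\eta\tau)\,\theta^t+\eta\,Q(\pi^t).\tag{1}$$

For $0<\sigma\le1$, call $\theta^0$ *$\sigma$-spread* if it lies in $\Theta=[-1/\tau,1/\tau]^d$ and has density at most $\sigma^{-d}$. For instance, give all agents the same logits and add independent uniform noise from an interval of length $\sigma$, staying within $\Theta$.

**MARL Extension.** Let $\Omega_k=\{y\in\mathbb Z_{\ge0}^M:\sum_jy_j\le k\}$. At step $h=1,\dots,H$, all agents observe the progress $s\in\Omega_{(h-1)N}$ made on the tasks, starting from $s=0$. They choose tasks, producing $y=s+n(x)$, and receive $r_h(y)\in[0,1/(2H)]$. The next state is drawn from a kernel $P_h(\cdot\mid y)$ on $\Omega_{hN}$.

There are separate logits for each pair $(h,s)$. They follow (1), with $R$ replaced by the current soft action value:

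$$R^t_{h,s}(x)=(r_h+P_hG^t_{h+1})(s+n(x)),\qquad G^t_h(s)=\mathbb E_{\pi^t_{h,s}}R^t_{h,s}+\tau\,\mathrm{Ent}(\pi^t_{h,s}).$$

Here $G^t_{H+1}=0$, and $\mathrm{Ent}\in[0,d]$ is the sum of the agents' entropies.

**Examples.** Amir et al. build rewards from an inner aggregator $T$ and an outer aggregator $U$. On discrete efforts, a common symmetric $T$ is a function $\varphi$ of the load, so $\Phi(n)=U(\varphi(n_1),\dots,\varphi(n_M))$.

Suppose that $\varphi$ is strictly increasing and concave, and that $U$ is non-decreasing and strictly Schur-concave. Moving an agent between two tasks whose loads differ by at least two, toward the lighter one, raises the smaller score at least as much as it lowers the larger. Hence $\Phi$ is strictly Schur-concave. This covers their convex–concave sum-form rewards. It also covers power-mean inner aggregators with exponent at least one, and log-sum-exp and softmax inner aggregators with positive temperature. Reversing both curvatures makes $\Phi$ strictly Schur-convex.

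## 3 Analysis

All proofs are in Appendices A and B. We first quantify strictness, writing $e_a$ for the $a$th unit vector.

**Definition (Curvature with a Margin).** A symmetric $\Phi$ is *Schur-concave with margin $\gamma$* if
$$\Phi(m+e_b)-\Phi(m+e_a)\ge\gamma$$
for all $m\in\mathbb Z^M_{\ge0}$ with $m_a>m_b$ for which both terms are defined. It is *Schur-convex with margin $\gamma$* if $-\Phi$ has this property. Margin $0$ gives ordinary Schur-concavity. Below, $0<\gamma\le1$.

**Theorem 3.1 (Curvature Determines What Is Learned).** *There is a universal constant $C$ such that the following holds. Let $\Phi$ be Schur-concave or Schur-convex with margin $\gamma$, and let $R$ take at most $L$ values. For $\delta\in(0,1)$, put*
$$\Lambda=NM+L+1/\gamma+\log\frac1{\sigma\delta}.$$
*If $0<\eta\le\tau\le\Lambda^{-C}$ and $\theta^0$ is $\sigma$-spread, then with probability at least $1-\delta$,*
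$$J(\pi^t)\ge R_{\rm het}-3NM\tau\qquad\text{for all }t\ge\frac{\Lambda^C}{\eta\tau}.$$

Taking $\eta=\tau=\min\{\Lambda^{-C},\varepsilon/(3NM)\}$, the team realizes a gain of at least $\Delta R-\varepsilon$ after $\mathrm{poly}(\Lambda,1/\varepsilon)$ iterations. The reward need not be concave, additive across tasks or generic.

We always have $L\le(N+1)^M$, so $L$ is polynomial for a fixed number of tasks. For any number of tasks, rounding the reward down to multiples of $\gamma$ preserves the margin and the optimal allocations, and gives $L\le1+1/\gamma$.

We next turn to transitions. A kernel $P$ *preserves Schur-concavity* if $Pf$ is Schur-concave whenever $f$ is. This holds if progress accumulates, if it is reset to zero, or if each unit of progress is lost independently with a fixed probability.

**Theorem 3.2 (Global Optimality under Curvature-Preserving Transitions).** *In the MARL extension, let each $r_h$ be Schur-concave with margin $\gamma$, and let each $P_h$ preserve Schur-concavity. Suppose that the optimal joint action-value function takes at most $L$ values at each $(h,s)$. Let the initial logits of the pairs $(h,s)$ be independent and $\sigma$-spread. Put $\Lambda=HNM+L+1/\gamma+\log\frac1{\sigma\delta}$.*

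*For a universal $C$, if $0<\eta\le\tau\le\Lambda^{-C}$, then with probability at least $1-\delta$ the expected return of $\pi^t$ is within $3HNM\tau$ of the optimal centralized return for all $t\ge\Lambda^C/(\eta\tau)$.*

Again $L\le(N+1)^M$. If transitions are deterministic and rewards are multiples of $\gamma$, then $L\le1+1/\gamma$.

A positive heterogeneity gain does not by itself ensure that diversity is learned.

**Proposition 3.3 (Rewarded but Not Learned).**

1. *If all agents have the same initial logits, $N=M$, and $\Phi$ is Schur-concave with margin $\gamma$, then $J(\pi^t)\le R_{\rm het}-\gamma(1-N!/N^N)$ for all $t$.*
2. *There is a non-strictly Schur-concave reward with $N=M=4$ such that, for all small $\eta\le\tau$, a nonempty open set of initializations in $\Theta$ stays a constant below $R_{\rm het}$ forever.*
3. *The same happens for a strictly convex–concave sum-form reward with $N=M=2$, if splitting effort equally is offered as a third action.*

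## 4 Symmetry Breaking in Cooperative Games

The proofs track the variance of the reward. Under a product policy $\pi$, let $R=\sum_{I\subseteq[N]}R_I$ be the orthogonal Hoeffding decomposition (O'Donnell, 2014, Chapter 8). Define

$$V(\pi)=\mathrm{Var}_\pi R,\qquad W(\pi)=\sum_{|I|=1}\mathbb E R_I^2+2\sum_{|I|=2}\mathbb ER_I^2 .$$

The two terms of $W$ measure the gradient and the Hessian of $J$ in the geometry of NPG. In a general game they can vanish while $V$ is large. Curvature excludes this.

In the next two lemmas, $R(x)=\Phi(s+n(x))\in[0,1]$ with $s\in\mathbb Z_{\ge0}^M$. Either $\Phi$ is Schur-concave with margin $\gamma$, or it is Schur-convex with margin $\gamma$ and $s=0$.

**Lemma 4.1 (Variance Is Visible to Pairs of Agents).** *Every product policy satisfies $V\le\kappa W$, where $\kappa=(N+\sum_js_j)/\gamma$.*

A policy is *$\varepsilon$-Nash* if $Q_{ia}(\pi)\le J(\pi)+\varepsilon$ for all $i,a$.

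**Lemma 4.2 (Low-Variance Equilibria Are Near-Optimal).** *Every non-maximal value of $R$ is at most $\max R-\gamma$. Let $\alpha=\gamma/(4dM)$ and $\varepsilon=\gamma^2\alpha^3/2$. If $\pi$ is $\varepsilon$-Nash and $V(\pi)\le\varepsilon$, then $J(\pi)\ge\max R-\gamma/4$.*

The main work is to show that learning reaches such a policy. This needs no symmetry. It also tolerates a drifting reward, which is what Theorem 3.2 requires.

**Theorem 4.3 (Polynomial-Time Variance Collapse).** *Let $R:[M]^N\to[0,1]$ take at most $L$ values and satisfy $V\le\kappa W$ for all product policies. Suppose that changing one agent's action changes $R$ either by $0$ or by at least $\gamma$.*

*Let $c,K_0\ge0$, and let $R^0\le R^1\le\cdots$ be fixed $[0,1]$-valued rewards with $\|R^t-R\|_\infty\le c\tau$ whenever $\eta\tau t\ge K_0$. Run (1) from a $\sigma$-spread start, using $R^t$ at iteration $t$. For $\varepsilon,\delta\in(0,1)$, put $c'=c+d+1$, take $K\ge2000Lc'/\varepsilon^2$, and let*
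$$A=100\Big(d+\kappa+K_0+K+\frac1\gamma+\log\frac1{\sigma\delta\tau}\Big).$$
*If $0<\eta\le\tau\le A^{-70}$, then $G_t=\mathbb E_{\pi^t}R^t+\tau\,\mathrm{Ent}(\pi^t)$ is non-decreasing. With probability at least $1-\delta$, there is a $t$ with $K_0\le\eta\tau t\le K_0+K$ such that $\pi^t$ is $\varepsilon$-Nash for $R$, $V(\pi^t)\le\varepsilon$, and $G_t$ is within $c'\tau$ of a value of $R$.*

The variance hypothesis also holds, with $\kappa=1$, for every reward that is a sum of one- and two-agent terms.

**Proof Idea.** Measure time by $\eta t$ and ignore polynomial factors. The entropy bonus needs time $1/\tau$ to revive an abandoned task. Over that time it contracts volume by a factor that does not depend on $\tau$.

Meanwhile, reward variance $v$ creates either progress or an instability of rate $\sqrt v$. Only a tiny volume of parameters can withstand that instability for much longer than $1/\sqrt v$. Since small variance pins the return near a value of $R$, the return is within $\tau$ of such a value except during a total time $1/\sqrt\tau$. This is much shorter than $1/\tau$. There is therefore a long quiet stretch, during which the entropy bonus exposes any profitable deviation.

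## 5 Discussion

For discrete task allocation, strict Schur curvature determines both which team is best and which team independent NPG finds. The independence of the agents' parameters plays two roles. It makes specialization representable, and it gives the Hessian zero trace, which preserves the randomness of the initialization.

The results also bear on reward design. Rewards built from $\min$ and $\max$ can have large heterogeneity gains, but they need not be strictly curved, and plateaus can trap learners. Mixing any Schur-concave reward with weight $\xi$ of $1-\sum_jn_j^2/N^2$ gives margin $2\xi/N^2$. After rounding, Theorem 3.1 then gives a bound polynomial in $N$, $M$ and $1/\xi$. Appendix C lists the limitations.

## A Formal Analysis

Let $\Delta_if$ be the change in $f(x)$ when $x_i$ is resampled from $\pi_i$. We use the standard Efron–Stein facts

$$\mathcal E(f,g):=\tfrac12\sum_i\mathbb E[\Delta_if\,\Delta_ig]=\sum_I|I|\,\mathbb E[f_Ig_I],\qquad \mathbb E(\Delta_iR)^2\le2V.\tag{2}$$

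### A.1 Proof of Lemma 4.1

Let $y=s+n(x)$ and $\chi(x)=\sum_j\binom{y_j}2$. This is a sum of terms involving at most two agents, so $\chi_I=0$ for $|I|>2$.

Let $m$ be the vector $y$ with agent $i$ removed. Moving $i$ from $a$ to $b$ changes $\chi$ by $m_b-m_a$. Hence $\Delta_iR$ and $\Delta_i\chi$ vanish together. Otherwise their signs always differ (concave case) or always agree (convex case), and
$$\gamma\le|\Delta_iR|\le1\le|\Delta_i\chi|\le\kappa\gamma .$$
Thus $X=|\mathcal E(R,\chi)|$ satisfies $\mathcal E(R,R)\le X$ and $\mathcal E(\chi,\chi)\le\kappa X$. Cauchy–Schwarz over the sets $|I|\le2$ gives $X^2\le W\,\mathcal E(\chi,\chi)\le\kappa WX$. Therefore $V\le\mathcal E(R,R)\le X\le\kappa W$. ∎

### A.2 Proof of Lemma 4.2

**Pure profiles.** We first show that a profile with no improving move is optimal. In the convex case, such a profile has a single occupied task, and all such profiles have the same reward.

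In the concave case, let $w=\min_jy_j$. Every occupied task has $y_j\le w+1$. So tasks with $s_j>w$ are unoccupied, and the others have $y_j\in\{w,w+1\}$, with at least one equal to $w$. Hence
$$\sum_j(w-s_j)_+\le N<\sum_j(w+1-s_j)_+ .$$
This determines $w$, and then $y$ up to permutation.

In both cases, all profiles with no improving move have the same reward, and they include the maximizers. Every other profile has a move gaining at least $\gamma$, which proves the first claim.

**Supports.** Call task $a$ *active* for $i$ if $\pi_{ia}\ge\alpha$. Call $i$ *mixing* if it has at least two active tasks. Let $\tilde\pi$ be $\pi$ conditioned on all choices being active. Its total variation distance from $\pi$ is at most $d\alpha=\gamma/(4M)$. So under $\tilde\pi$, every deviation gains less than $\gamma/M$.

Let $a\ne b$ be active for $i$, and let $m$ be as in A.1. By (2), $2\alpha^2\gamma^2\Pr_\pi[m_a\ne m_b]\le2\varepsilon$, so
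$$\Pr_\pi[m_a\ne m_b]\le\alpha/2 .$$
If $a$ were active for another mixing agent, switching that agent between $a$ and another active task would change $m_a-m_b$. The probability would then be at least $\alpha$. So the active sets of mixing agents are disjoint.

Let the *base load* $\bar y_j$ be $s_j$ plus the number of non-mixing agents whose active task is $j$. When all choices are active, $m_a-m_b=\bar y_a-\bar y_b$. This has probability greater than $\alpha/2$, so $\bar y$ is constant on the active set of each mixing agent.

It now suffices to show that every profile in the support of $\tilde\pi$ is optimal. We work under $\tilde\pi$.

**Concave case.** Suppose that a profile in the support has an occupied task $a$ and a task $b$ with $y_a\ge y_b+2$. Let $i$ be the mixing agent for which $a$ is active, if there is one, and otherwise any agent on $a$. On the task it chooses, $i$ always finds the same load $m_0\ge y_a-1$, not counting itself. Thus $\bar y_b\le m_0-1$.

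If $b$ is active for a mixing agent, replace it by that agent's least likely active task, which has the same base load. The load on $b$ is then always at most $m_0$, and is smaller with probability at least $1/2$. So $i$ gains at least $\gamma/2\ge\gamma/M$ by moving to $b$, a contradiction.

**Convex case.** Suppose that some agent is mixing. If the base load on its active set is zero, it is always alone. It then gains at least $\gamma/M$ by moving to another agent's most likely task.

If that base load is positive, take a non-mixing agent on the mixing agent's least likely active task, and move it to another task of that set. This never loses, and gains at least $\gamma$ with probability at least $1/2$.

Both cases are contradictions. So $\tilde\pi$ is a pure profile with no improving move. ∎

### A.3 Proof of Theorem 3.1

Let $R$ be as in Lemmas 4.1 and 4.2, and apply Theorem 4.3 with their $\kappa$ and $\varepsilon$. At the iteration it provides, $J(\pi^t)\ge\max R-\gamma/4$ and $|G_t-J(\pi^t)|\le c'\tau$. Since $2c'\tau<\gamma/2$, the value of $R$ within $c'\tau$ of $G_t$ exceeds $\max R-\gamma$. It is therefore $\max R$. By monotonicity, with probability at least $1-\delta$,

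$$G_t\ge\max R-c'\tau\qquad\text{whenever }\eta\tau t\ge K_0+K.\tag{3}$$

Now take $s=0$, $R^t=R$, $c=K_0=0$ and $K=2000L(d+1)/\varepsilon^2$. Then $K\le\Lambda^{O(1)}$ and $A\le\Lambda^{O(1)}+100\log(1/\tau)$. So $\tau\le A^{-70}$ for all $\tau\le\Lambda^{-C}$, if $C$ is large enough. Finally, $J(\pi^t)\ge G_t-d\tau\ge R_{\rm het}-3d\tau$. ∎

### A.4 Proof of Theorem 3.2

Let $v_{H+1}=0$, $\Phi_h=r_h+P_hv_{h+1}$ and $v_h(s)=\max_x\Phi_h(s+n(x))$. These are the optimal values.

If $v_{h+1}$ is Schur-concave, then $\Phi_h$ is Schur-concave with margin $\gamma$. To see that the symmetric function $v_h$ is Schur-concave, let $m_a>m_b$, and let $n$ be an optimal load vector at $m+e_a$.

- If $m_a+n_a\ge m_b+n_b$, then $n$ does at least as well at $m+e_b$.
- Otherwise $n_b\ge1$, and playing $n-e_b+e_a$ at $m+e_b$ produces the same vector $y$.

By induction, every $\Phi_h$ is Schur-concave with margin $\gamma$.

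Backward induction also gives $0\le G_h^t\le v_h+(H-h+1)d\tau$, so $R^t_{h,s}\in[0,1]$. With Lemma B.1, it shows that $G_h^t$ and $R^t_{h,s}$ are non-decreasing in $t$.

Take $\varepsilon$ from Lemma 4.2, $\kappa=HN/\gamma$ and $K=2000LH(d+1)/\varepsilon^2$. We claim that, for $k=0,\dots,H$,
$$\|G^t_{H+1-k}-v_{H+1-k}\|_\infty\le k(d+1)\tau\qquad\text{whenever }\eta\tau t\ge kK.$$
This is trivial for $k=0$. Let $h=H-k$, and condition on initial logits of the steps after $h$ for which the claim holds at $k$. These logits determine the sequences $R^t_{h,s}$, while the logits at $(h,s)$ remain $\sigma$-spread. Apply (3) with $R(x)=\Phi_h(s+n(x))$, $c=k(d+1)$ and $K_0=kK$. Together with the upper bound on $G^t_h$, this gives the claim at $k+1$.

There are at most $H(HN+1)^M$ pairs $(h,s)$. Dividing $\delta$ by this number keeps $A\le\Lambda^{O(1)}+100\log(1/\tau)$. A union bound shows that the return is at least $G^t_1(0)-Hd\tau\ge v_1(0)-3Hd\tau$ whenever $\eta\tau t\ge HK$. ∎

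**The example of random loss.** This is a case of the preservation theorem of Proschan and Sethuraman (1977), and it can be checked directly. Let $Z$ be what survives of $m$, where $m_a>m_b$. Then $Pf(m+e_b)-Pf(m+e_a)$ is the survival probability times $\mathbb E[f(Z+e_b)-f(Z+e_a)]$. The integrand is antisymmetric in $(Z_a,Z_b)$ and non-negative when $Z_a\ge Z_b$. Its mean is non-negative because $\binom{m_a}u\binom{m_b}v\ge\binom{m_a}v\binom{m_b}u$ for $u\ge v$.

### A.5 Proof of Proposition 3.3

(1) The agents' logits stay equal. The loads are therefore balanced with probability $N!\prod_j\pi_{1j}\le N!/N^N$, and every other outcome loses at least $\gamma$.

(2) Let $\Phi$ be $1$, $3/4$ or $0$ according as the maximum load is $1$, $2$ or larger. Call task 1 *favored* for agents 1 and 2, and tasks 2, 3, 4 favored for agents 3 and 4. Every profile of favored actions earns $3/4$. When agents choose uniformly among their favored actions, an unfavored action earns either $0$ or $\frac29+\frac69\cdot\frac34=\frac34-\frac1{36}$.

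Consider the logits for which each agent's favored entries differ by less than $\xi$ and exceed its other entries by more than $1/(100\tau)$. Take $\xi$ to be a small absolute constant, and $\tau$ small. On this set, favored $Q$-values exceed the others by at least $1/72$, and differ from each other by $O(e^{-1/(100\tau)})<\xi\tau$. By (1), the set is invariant. On it, $J\le3/4+O(e^{-1/(100\tau)})$, while $R_{\rm het}=1$.

(3) With $r_{ij}$ the effort of agent $i$ on task $j$, take $T_j=\sum_ir_{ij}^2$ and $U=\frac12\sum_j(1-e^{-4T_j})$. Two splitting agents earn $1-e^{-2}>0.86$. A unilateral deviation earns $1-(e^{-5}+e^{-1})/2<0.82$. Specialists on different tasks earn $1-e^{-4}$. Apply the argument of (2), with splitting as the only favored action. ∎

## B Proof of Theorem 4.3

The quantities $J,Q,V,W$ refer to $R$, and $Q^t,W^t$ to $R^t$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Update (1) maps $\Theta$ into itself.

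### B.1 Ascent and Volume

Let $F$ be block diagonal with blocks $\mathrm{diag}(\pi_i)-\pi_i\pi_i^\top$. Then $w^\top Fw=\sum_i\mathrm{Var}_{\pi_i}(w_i)$ and $0\preceq F\preceq\mathrm{diag}(\pi)\preceq I$.

Let $B^t$ have entries $\mathbb E_\pi[R^t\mid x_i=a,\,x_{i'}=b]$ for $i\ne i'$, and zero diagonal blocks. Then $\|B^t\|\le d$ and $\partial Q^t/\partial\theta=B^tF$. This Jacobian has the same eigenvalues as the symmetric matrix $\mathcal H^t=F^{1/2}B^tF^{1/2}$.

The first two Hoeffding levels of $R^t$ are the centered blocks of $Q^t$ and the doubly centered blocks of $B^t$. Together with the zero diagonal blocks, this gives

$$W^t=|F^{1/2}Q^t|^2+\|\mathcal H^t\|_F^2\le2\,\mathrm{Var}_\pi R^t\le\tfrac12,\qquad\operatorname{tr}\mathcal H^t=0.\tag{4}$$

Because the trace vanishes, $\lambda_{\max}(\mathcal H^t)\ge\|\mathcal H^t\|_F/(2d)$.

Let $\mathrm{hel}(\pi,p)=|\sqrt\pi-\sqrt p|$, computed in $\mathbb R^d$. Squared Hellinger distance is subadditive over products, so $\mathrm{hel}$ also bounds the distance between the square roots of the joint laws. For $|f|\le1$, with $\|f\|_\pi$ the $L^2(\pi)$ norm, the triangle and Cauchy–Schwarz inequalities give

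$$\big|\|f\|_\pi-\|f\|_p\big|\le\mathrm{hel}(\pi,p),\qquad|\mathbb E_\pi f-\mathbb E_pf|\le\mathrm{hel}(\pi,p)\,(\|f\|_\pi+\|f\|_p).\tag{5}$$

In particular, $\sqrt V$ and each $Q_{ia}$ are 1-Lipschitz for $\mathrm{hel}$.

The next lemma is a variant of Lemma 4.3 of Cen et al. (2022).

**Lemma B.1 (Ascent).** *Let $u=Q^t(\pi^t)-\tau\theta^t$ and $q_t=u^\top F(\pi^t)u$. If $R^t\le R^{t+1}$ are $[0,1]$-valued and $\eta\le\tau\le1/(10d)$, then*
$$G_{t+1}-G_t\ge\eta q_t/2,\qquad\mathrm{hel}(\pi^{t+1},\pi^t)^2\le2\eta(G_{t+1}-G_t).$$

*Proof.* Follow the segment $\theta^t+ru$ for $0\le r\le\eta$, writing $F_r$ and $B_r$ for the matrices along it. Since $\|u\|_\infty\le2$, probabilities change by factors within $e^{\pm4\eta}$. So $u^\top F_ru$ is within a factor $e^{\pm4\eta}$ of $q_t$.

The gradient of $\mathbb E_\pi R^t+\tau\,\mathrm{Ent}(\pi)$ in $\theta$ is $F(Q^t-\tau\theta)$. The derivative along the segment is therefore
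$$u^\top F_r\Big(u+\int_0^r(B_{r'}F_{r'}-\tau I)u\,dr'\Big)\ge\big(e^{-4\eta}-\eta(d+1)e^{4\eta}\big)q_t\ge q_t/2 .$$
Replacing $R^t$ by $R^{t+1}$ can only help. The speed of $\sqrt\pi$ along the segment is $\frac12(u^\top F_ru)^{1/2}\le\sqrt{q_t}$, which gives the second claim. ∎

Put $\beta=\eta/(1-\eta\tau)\in[\eta,2\eta]$. The update is $\theta\mapsto(1-\eta\tau)(\theta+\beta Q^t)$.

**Lemma B.2 (Density).** *The density of $\theta^t$ is at most $\sigma^{-d}e^{3d\eta\tau t}$.*

*Proof.* The update is injective, since $\beta Q^t$ has Lipschitz constant at most $\beta d<1$. Use (4) and the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. The logarithm of the Jacobian determinant is at least $-2d\eta\tau-\beta^2/2\ge-3d\eta\tau$. ∎

### B.2 An Expansion Lemma

Near a saddle, the probabilities of rare actions can change by large factors at almost no cost in return. We therefore need an instability estimate that allows $F$ to vary arbitrarily.

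**Lemma B.3 (Expansion).** *Let $\hat B$ be a symmetric $d\times d$ matrix with $\|\hat B\|\le2d$. Let $\beta\le1/(8d)$, $k\beta\ge1$ and $0<\mu\le1/(100dk\beta)$. There is a subspace $\mathcal P$, depending only on $\hat B$ and $\mu$, whose orthogonal projection $\Pi$ has the following property.*

*For $0\le t<k$, let $X_t=\hat BD_t+E_t$, where $0\preceq D_t\preceq I$ and $|E_tw|^2\le\mu^2w^\top D_tw$ for all $w$. Put $\lambda_t=\lambda_{\max}(D_t^{1/2}\hat BD_t^{1/2})$. Then*
$$\det\Big(\Pi(I+\beta X_{k-1})\cdots(I+\beta X_0)\big|_{\mathcal P}\Big)^2\ge\Big(\frac\mu{12d^2}\Big)^d\prod_{t<k}\big(1+\beta(\lambda_t-\mu)_+\big).$$

*Proof.* Let $g=\mu/(6d)$. Some open subinterval of $(0,\mu)$ of length $3g$ contains no eigenvalue of $\hat B$. Let $\mathcal P$ be spanned by the eigenvectors with eigenvalues above it. If $\mathcal P=\{0\}$, the determinant is 1 and all $\lambda_t\le\mu$, so assume otherwise.

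Let $\nu_0<\dots<\nu_k$ cross the middle third of this interval in steps of $g/k$, and put $Y_t=(\hat B-\nu_tI)^{-1}$. Each $Y_t$ is positive definite on $\mathcal P$, is negative definite on $\mathcal P^\perp$, and has norm at most $1/g$. Comparing eigenvalues gives

$$Y_{t+1}-Y_t=\frac gkY_{t+1}Y_t\succeq\frac g{2k}Y_{t+1}^2.\tag{6}$$

*A monotone form.* Fix $t$ and $w$. Write $Y=Y_{t+1}$, $D=D_t$ and $|w|_D^2=w^\top Dw$. Then $X_tw=Y^{-1}Dw+z$, where $z=\nu_{t+1}Dw+E_tw$ satisfies $|z|\le2\mu|w|_D$. For $w'=w+\beta X_tw$,
$$w'^\top Yw'=w^\top Yw+2\beta|w|_D^2+2\beta z^\top Yw+\beta^2\big[(Dw)^\top Y^{-1}Dw+2z^\top Dw+z^\top Yz\big].$$
The bracket is at least $-(2d+5\mu+24d\mu)|w|_D^2\ge-4d|w|_D^2$. So the last term is at least $-\frac\beta2|w|_D^2$. Also,
$$2\beta z^\top Yw\ge-\frac g{2k}|Yw|^2-\frac{2k\beta^2}g|z|^2\ge-\frac g{2k}|Yw|^2-\frac\beta2|w|_D^2 .$$
With (6), this yields

$$w'^\top Y_{t+1}w'\ge w^\top Y_tw+\beta\,w^\top D_tw.\tag{7}$$

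*Determinants.* Let the columns of $Z_0$ be an orthonormal basis of $\mathcal P$. Put $Z_{t+1}=(I+\beta X_t)Z_t$ and $\Gamma_t=Z_t^\top Y_tZ_t$. Then $\Gamma_0\succeq I/(2d)$, and (7) gives $\Gamma_{t+1}\succeq\Gamma_t+\beta Z_t^\top D_tZ_t$.

So the range of $Z_t$ is a $Y_t$-positive subspace of maximal dimension, and $Y_t$ is negative definite on its $Y_t$-orthogonal complement. Given $y$, write $Y_t^{-1}y=Z_t\zeta+z$ with $z$ in that complement. Then $Z_t^\top y=\Gamma_t\zeta$ and $y^\top Y_t^{-1}y\le\zeta^\top\Gamma_t\zeta$. In other words,
$$Z_t\Gamma_t^{-1}Z_t^\top\succeq\hat B-\nu_tI .$$
The left side is also positive semidefinite, so
$$\frac{\det\Gamma_{t+1}}{\det\Gamma_t}\ge\det\big(I+\beta D_t^{1/2}Z_t\Gamma_t^{-1}Z_t^\top D_t^{1/2}\big)\ge1+\beta(\lambda_t-\mu)_+ .$$
Finally, $\Gamma_k\preceq g^{-1}(\Pi Z_k)^\top\Pi Z_k$. Multiplying these bounds proves the lemma. ∎

### B.3 Variance Forces Progress

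From now on we consider the iterations with $K_0\le\eta\tau t\le K_0+K$. Call the first one $t_0$.

Let $j^*$ be the least integer with $A^34^{-j^*}\le\tau$. Then $2^{j^*}\le A^2\tau^{-1/2}$, so

$$\tau\le A^{-33}2^{-j}\qquad(0\le j\le j^*).\tag{8}$$

For these $j$, put $k_j=2^j\lceil A^5/\eta\rceil$, so that $A^52^j\le\eta k_j\le2A^52^j$. A *$j$-window* is an interval $[t_0+lk_j,\,t_0+(l+1)k_j]$, with $l$ an integer, that lies in our range. There are at most $1/\tau$ windows in total.

A $j$-window is *slow* if $G_t$ increases across it by less than $A^{-22}4^{-j}$. By Lemma B.1 and Cauchy–Schwarz, any two policies in a slow window are at distance at most

$$\big(2\eta k_jA^{-22}4^{-j}\big)^{1/2}\le\rho/3,\qquad\text{where }\rho=A^{-8}2^{-j/2}.\tag{9}$$

**Lemma B.4 (Progress).** *With probability at least $1-\delta$, for every $j\le j^*$, each slow $j$-window contains an iterate with $V<4^{-j}$.*

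*Proof.* Call a slow $j$-window *stuck* if $V\ge4^{-j}$ throughout and $V\le4^{1-j}$ at some iterate. Suppose the conclusion fails, and take a counterexample with $j$ least. Then $j\ge1$, since $V\le1/4$. The first half of the window is a slow $(j-1)$-window, so it contains an iterate with $V<4^{1-j}$. The window is therefore stuck.

It suffices to fix a window and bound the volume of the set of logits in $\Theta$, at its first iteration, that make it stuck.

*Step 1: localization.* Partition $[0,1]^d$ into at most $\tau^{-d}$ cubes of diameter at most $\rho/3$. Group the stuck trajectories by the cube containing their initial $\sqrt\pi$. In a nonempty group, choose one trajectory and an iterate $p$ on it with $V(p)\le4^{1-j}$. By (9), every iterate of every trajectory in the group is within $\rho$ of $p$.

Every policy on a logit segment between two such iterates is within $3\rho$ of $p$. Indeed, it is a normalized geometric mean of the endpoints. Before normalization, its square root lies coordinatewise between theirs, so it is within $\sqrt2\rho$ of $\sqrt p$. Normalizing each block at most doubles this distance.

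*Step 2: freezing the Hessian.* Let $S=\mathrm{diag}(\sqrt p+3\rho)$. For $\mathrm{hel}(\pi,p)\le3\rho$, the matrix $D(\pi)=S^{-1}F(\pi)S^{-1}$ satisfies $0\preceq D\preceq I$.

Let $\tilde B^t(\pi)$ be defined like $B^t(\pi)$, but from the reward $R^t-J(p)$. The blocks of $F$ annihilate constants, so $\tilde B^tF=B^tF$. Define $\tilde B(p)$ likewise from $R-J(p)$, and put $\hat B=S\tilde B(p)S$. Then $\|\hat B\|\le2d$. We claim that

$$\|S\tilde B^t(\pi)S-\hat B\|\le\mu:=A^{-7}2^{-j}\qquad\text{if }\mathrm{hel}(\pi,p)\le3\rho.\tag{10}$$

Consider the entry indexed by $(i,a)$ and $(i',b)$, with $i\neq i'$. Let $f$ be $R-J(p)$ with these two actions fixed. The weight $\omega=(\sqrt{p_{ia}}+3\rho)(\sqrt{p_{i'b}}+3\rho)$ is at most $\sqrt{p_{ia}p_{i'b}}+7\rho\le2$. Since $p_{ia}p_{i'b}\|f\|_p^2\le V(p)$, we have $\omega\|f\|_p\le2^{1-j}+7\rho$. By (5) and (8), the entry has absolute value at most
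$$\omega\big(c\tau+3\rho(2\|f\|_p+3\rho)\big)\le2c\tau+12\rho2^{-j}+60\rho^2\le13A^{-8}2^{-j}.$$
Multiplying by $d$ proves (10).

In the coordinates $S\theta$, the derivative of the update at such a policy is thus
$$(1-\eta\tau)(I+\beta X),\qquad X=(\hat B+\Delta)D,\quad\|\Delta\|\le\mu .$$
This $X$ has the form required in Lemma B.3. By Jensen's inequality, so does any average of such matrices. The lemma's numerical hypotheses hold with $k=k_j$, since $1\le k_j\beta\le4A^52^j$. Let $\mathcal P$ and $\Pi$ be as in that lemma.

*Step 3: instability.* On a stuck trajectory, Lemma B.1 shows that $q_t\le A^{-22}4^{-j}$ for at least half of the steps. The quantity $\sqrt W$ is a seminorm of the reward, bounded by twice its supremum norm. Also $\theta^\top F\theta\le\sum_{i,a}\pi_{ia}\log^2\pi_{ia}\le d$. At these steps, (4) therefore gives
$$\frac{2^{-j}}{\sqrt\kappa}\le\sqrt{W(\pi^t)}\le2c\tau+\sqrt{q_t}+\tau\sqrt d+\|\mathcal H^t\|_F .$$
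By (8), $\|\mathcal H^t\|_F\ge2^{-j}/A$, and so $\lambda_{\max}(\mathcal H^t)\ge50A^{-2}2^{-j}$.

The matrix $D^{1/2}(\hat B+\Delta)D^{1/2}$ has the same eigenvalues as $\mathcal H^t$. Hence $\lambda_t-\mu\ge48A^{-2}2^{-j}$ at these steps, and
$$\prod_t\big(1+\beta(\lambda_t-\mu)_+\big)\ge\exp\big(12A^{-2}2^{-j}\beta k_j\big)\ge e^{12A^3}.$$

*Step 4: volume.* In the coordinates $S\theta$, intersect the group with a translate of $\mathcal P$. Map each point of this slice to the $\Pi$-projection of its position at the end of the window.

This map is injective. The difference of two trajectories evolves by the derivatives averaged over the segments joining them. By Steps 1 and 2, Lemma B.3 applies to these averages and gives a nonzero determinant.

By Step 3 and Lemma B.3, the Jacobian determinant of the map has absolute value at least $e^{-2dK}\tau^de^{6A^3}$ on the slice. Here $e^{-2dK}$ accounts for the factors $1-\eta\tau$.

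The set $S\Theta$ lies in a ball of radius $2\sqrt d/\tau$. The area formula and Fubini's theorem thus bound the volume of the group by $(4\sqrt d/\tau)^d\le\tau^{-2d}$ divided by this Jacobian bound. Returning to the coordinates $\theta$ costs a factor at most $(3\rho)^{-d}\le\tau^{-d}$. Summing over groups, the stuck set has volume at most $\tau^{-5d}e^{2dK-6A^3}$.

By Lemma B.2 and a union bound, some window is stuck with probability at most
$$\tau^{-5d-1}\sigma^{-d}e^{5d(K_0+K)-6A^3}\le e^{-A^3}\le\delta.\qquad∎$$

### B.4 Completing the Proof

Assume the event of Lemma B.4, and let $\mathcal V$ be the set of values of $R$.

**Small variance pins the return.** Draw two independent profiles from $\pi$, and turn one into the other one agent at a time. By (2) and the margin, each step changes $R$ with probability at most $2V/\gamma^2$. So some $\ell\in\mathcal V$ satisfies $\Pr[R\ne\ell]\le2NV/\gamma^2$. Hence $\mathrm{dist}(J,\mathcal V)\le A^3V$, and

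$$\mathrm{dist}(G_t,\mathcal V)-(c+d)\tau\le A^3V(\pi^t).\tag{11}$$

**Little time is spent between values.** For $0\le j\le j^*$, consider the real numbers $G$ with
$$A^34^{-j}\le\mathrm{dist}(G,\mathcal V)-(c+d)\tau<4A^34^{-j}.$$
They can be split into at most $2L$ intervals of length at most $3A^34^{-j}$. Since $G_t$ is monotone, it visits each interval during consecutive iterations.

By (11), $V\ge4^{-j}$ throughout such a visit, so no $j$-window inside it is slow. The visit thus contains at most $3A^{25}$ complete $j$-windows, and lasts at most $4A^{25}k_j$ iterations. Together, these intervals contain every $G_t$ with $\mathrm{dist}(G_t,\mathcal V)\ge c'\tau$. By (8), the number of such iterations is at most
$$8LA^{25}\sum_{j\le j^*}k_j\le\frac{A^{31}2^{j^*}}\eta\le\frac1{\eta\tau}.$$

By pigeonhole and monotonicity, there are $\ell\in\mathcal V$ and a stretch of $k+1$ consecutive iterations on which $|G_t-\ell|<c'\tau$, with
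$$K':=\eta\tau k\ge(K-2)/L-1\ge1000c'/\varepsilon^2 .$$
Across this stretch, $G_t$ increases by at most $2c'\tau$.

**Most of the stretch is nearly Nash.** Put $z_t=Q(\pi^t)-\tau\theta^t$, so that $\|z_t\|_\infty\le2$. By (1),
$$z_{t+1}=(1-\eta\tau)z_t+\big(Q(\pi^{t+1})-Q(\pi^t)\big)+\eta\tau\big(Q(\pi^t)-Q^t(\pi^t)\big).$$
By Lemma B.1, the $\mathrm{hel}$-length of the stretch is at most $\sqrt{4\eta kc'\tau}=2\sqrt{c'K'}$. Taking norms and summing over its $k$ steps gives
$$\frac1k\sum_t\|z_t\|_\infty\le\frac2{K'}+2\sqrt{\frac{c'}{K'}}+c\tau\le\frac\varepsilon{12}.$$
So at least $2k/3$ iterates have $\|z_t\|_\infty\le\varepsilon/4$. Since $\max_a\theta_{ia}-\langle\pi_i,\theta_i\rangle\le\log M$, no deviation from these iterates gains more than $\varepsilon/2+\tau\log M\le\varepsilon$.

**Most of the stretch has small variance.** Choose $j$ with $1/(2A)<2^{-j}\le1/A$; then $j\le j^*$. Every $j$-window in the stretch is slow, since $2c'\tau<A^{-22}4^{-j}$. By Lemma B.4, (9) and the Lipschitz bound on $\sqrt V$, all its iterates satisfy $\sqrt V\le2/A$, and hence $V\le\varepsilon$. At most $2k_j\le8A^6/\eta<k/3$ iterates of the stretch lie outside such windows.

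Some iterate of the stretch therefore has all three required properties. ∎

## C Limitations and Open Questions

**Scope.** The theorems concern tabular policies, exact gradients and one task per agent. The time-extended result assumes a commonly observed state from which every agent can choose every task. It does not cover embodied agents with private positions. The polynomial exponents are large and unoptimized, and should not guide the choice of hyperparameters.

**The number of reward values.** We use $L$ to limit how often the return can pause near a value of the reward. Can Theorem 3.1 be proved with no dependence on $L$, so that unrounded rewards are covered in polynomial time as $M$ grows?

**Transitions.** Preserving Schur-concavity is a sufficient condition. A characterization of the transitions under which rewarded diversity is learned remains open.
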